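# The Limits of Data-Driven Projection and Refitting in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regression methods use one least-squares fit to choose the variables, projection or penalty of the next, always on the same data. Sparse projected averaged regression (SPAR) is a recent example. We determine how far this idea can go under Gaussian design. We allow $o(\sqrt{n/\log n})$ successive fits with arbitrary convex penalties, and arbitrary computations between them. For every predictor covariance and every coefficient distribution with bounded signal-to-noise ratio, a finite-sample inequality bounds the performance of all such procedures by that of a single Gaussian denoising problem.

The bound is attained at both ends of the sparsity range. With $p$ proportional to $n$, the best prediction risk is that of Bayes approximate message passing. With $a=o(p)$ active variables of equal size, no procedure improves on the zero estimator below $2(1+1/\rho_{\rm snr})\,a\log(p/a)$ observations, and one data-driven projection is consistent above this number. In comparison, SPAR needs order $p^{2/3}a^{1/3}$ observations to pick up any signal, and remains biased beyond that point.

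## 1 Introduction

When predictors outnumber observations, a first fit often serves only to decide what to fit next. We study this practice in the model

$$
y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

with independent $x_i\sim N(0,\Sigma)$ and $\varepsilon_i\sim N(0,\sigma^2)$. Here $\Sigma\in\mathbb R^{p\times p}$ is positive definite and $\sigma>0$.

Parzer, Filzmoser and Vana-Gür (2023) show that a sparse random projection predicts better when its random signs are replaced by the true coefficients. Their method, SPAR, substitutes the minimum-norm estimator HOLP (Wang and Leng, 2016) for these coefficients. It uses HOLP both to screen and to weight the variables, and it averages the resulting least-squares fits. Their theorem concerns the oracle weights, and they leave open how to modify the method so that it finds the right degree of sparsity.

There are many possible modifications. One can change the pilot, the screening probabilities or the projection, add penalties, or feed the result back and repeat. This leads to targeted random projection (Mukhopadhyay and Dunson, 2020), iterative screening (Fan and Lv, 2008), the adaptive LASSO (Zou, 2006) and reweighted $\ell_1$ methods (Candès, Wakin and Boyd, 2008). We ask for the best risk that any such modification can reach.

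Our answer is a fixed-point principle. As long as its fits leave prediction risk at least $r$, a procedure has learned essentially no more than one observation of $\beta$ with Gaussian noise of covariance $(r/n)\Sigma^{-1}$. If that observation is insufficient to get below $r$, further refitting does not help. This gives unconditional lower bounds, including in regimes where the data do contain enough information to do better.

The closest earlier results cover narrower classes. Celentano and Montanari (2022) bound the risk of a single fit with a symmetric convex penalty and compare it with approximate message passing (AMP). Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) prove that Bayes AMP is optimal among first-order methods with a fixed number of Lipschitz steps. These works take $p$ proportional to $n$. Their results do not extend to our class by approximation, since an exact fit may need arbitrarily many gradient steps and a screening rule can amplify any error. Celentano and Montanari (2021) analyze two regressions on a common design, and Kaushik, Romberg and Muthukumar (2024) analyze reweighting with a fresh sample at each step. For evidence of hardness based on low-degree polynomials, see Bandeira et al. (2022).

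The proof borrows three ideas. Revealing a Gaussian matrix one direction at a time is due to Bolthausen (2014), and Montanari and Wu (2022) use it to reduce algorithms to denoising. Changing variables through optimality conditions appears in Tian Harris et al. (2016) and in the Kac–Rice analysis of Asgari, Montanari and Saeed (2025). The auxiliary problem in Lemma 6 is the one from Gordon's min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015). What we add is a comparison that survives polynomially many exact fits, and a proof that no single convex fit can jump across the barrier.

Section 2 states the results and Section 3 discusses their scope. All proofs are in the appendices.

## 2 Methods

Section 2.1 defines the procedures and Section 2.2 gives the main inequality. Section 2.3 derives the optimal risks, and Section 2.4 compares SPAR with them.

We write $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ for the data, $\mathcal A$ for the support of $\beta$, $a=|\mathcal A|$ and $\rho_{\rm snr}=\beta'\Sigma\beta/\sigma^2$. The prediction risk of a vector $b$ is

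$$
R(b)=\sigma^2+(b-\beta)'\Sigma(b-\beta).
$$

The vector $\beta$ is drawn from a prior, independently of $X$ and the errors.

### 2.1 Data-Driven Refitting

**Definition 1.** Let $g:\mathbb R^p\to(-\infty,\infty]$ be closed, proper and convex. The *fit* with penalty $g$ is the minimizer $b$ of
$$
\tfrac12\|y-Xb\|^2+g(b),
$$
chosen with smallest Euclidean norm if there are several. Its *output* is $(b,\,X'(y-Xb))$.

A *procedure with $K$ fits* starts from $T_0=(\|y\|,X'y)$. At step $k$ it chooses a penalty $g_k$ from $T_{k-1}$ and an independent random seed, and appends the output of this fit to form $T_k$. It returns any function $\hat\beta$ of $T_K$ and the seed.

We require only that the minimizers exist and that all outputs are measurable. The procedure may know $\Sigma$, $\sigma$ and the prior, and its computing time is unlimited.

**Example 1.** HOLP is the fit with $g=0$. Least squares after a projection $\Phi$ is the fit whose penalty is zero on ${\rm span}(\Phi')$ and infinite elsewhere. Thus SPAR with $M$ models and any threshold is a procedure with $M+1$ fits, when the predictors are used on their given scale. Ridge, LASSO and elastic net steps with arbitrary data-driven weights are fits. So is the evaluation of a gradient, for which $g$ is finite at one point only.

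### 2.2 Reduction to Gaussian Denoising

For $r>0$ consider the single observation
$$
Y_r=\beta+\sqrt{r/n}\;\Sigma^{-1/2}h,\qquad h\sim N(0,I_p),
$$
and let
$$
D_n(r)=\sup_{b(\cdot)}\ \mathbb P\Big(R\big(b(Y_r)\big)\le(1+1/n)\,r\Big),
$$
where the supremum is over all estimators.

**Theorem 1.** *For every $L>0$ there is an $n_0(L)$ with the following property. Let $n\ge n_0(L)$, let $p$, $\Sigma$ and $\sigma$ be arbitrary, and take any prior with $\rho_{\rm snr}\le L$ almost surely. Then every procedure with $1\le K\le n/2$ fits satisfies*
$$
\mathbb P\big(R(\hat\beta)<r\big)\le n^{20K^2}\sqrt{D_n(r)}\qquad\text{for all } r>0. \tag{2}
$$

Appendix A contains the proof.

**Remark 1.**

- If $D_n(r)$ is exponentially small in $n$, so is the left side of (2) whenever $K=o(\sqrt{n/\log n})$.
- In that case a union bound covers the best of $\exp(o(n))$ procedures. Choosing among them by cross-validation, or even by an oracle, does not help.
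- The factor in (2) involves neither $p$, nor the condition number of $\Sigma$, nor any property of the penalties and rules.

### 2.3 The Best Risk from Dense to Sparse

First let the number of active variables be proportional to $p$, with correlated groups of predictors. Let $\Sigma$ be block diagonal with a fixed $l\times l$ block $\Sigma_0$. Let the blocks of $\sqrt p\,\beta$ be independent copies of a bounded random vector $U_0$, whose entries may have atoms at zero. Suppose $n/p\to\alpha\in(0,\infty)$. With $U=\Sigma_0^{1/2}U_0$ and an independent $h\sim N(0,I_l)$, put
$$
\Psi(r)=\sigma^2+\frac1l\,\mathbb E\Big\|U-\mathbb E\big[U\mid U+\sqrt{r/\alpha}\,h\big]\Big\|^2,
\qquad r_*=\sup\{r>0:\Psi(r)>r\}.
$$

**Theorem 2.** *Fix $\epsilon>0$.*

1. *There is a $c>0$ such that all procedures with $K=o(\sqrt{n/\log n})$ fits satisfy $\mathbb P(R(\hat\beta)<r_*-\epsilon)\le\exp(-cn)$ for large $n$.*
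2. *For all but countably many values of $\sigma^2$, a procedure with a fixed number of fits achieves $R(\hat\beta)\le r_*+\epsilon$ with probability tending to one.*

Next consider the sparse case. Let $\Sigma=I_p$ and normalize $\|\beta\|^2=B$ and $\sigma^2=1-B$, with $B\in(0,1)$ fixed, so that $R(0)=1$. Let $\beta$ be uniform among the vectors with $a$ non-zero entries $\pm\sqrt{B/a}$. Suppose $n\to\infty$ and $a/p\to0$, and set
$$
n_*=\frac2B\,a\log\frac pa=2\Big(1+\frac1{\rho_{\rm snr}}\Big)a\log\frac pa .
$$

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$.*

1. *If $n\le(1-2\epsilon)n_*$, there is a $c>0$ such that all procedures with $K=o(\sqrt{n/\log n})$ fits satisfy $\mathbb P(R(\hat\beta)<1-\epsilon)\le\exp(-cn)$ for large $n$.*
2. *Let $z=X'y/\|y\|$ and $t_k=\sqrt{2\log(4p/k)}$. Let $\hat k$ be the largest $k$ for which at least $k$ of the $|z_j|$ reach $t_k$. Put $d_j={\rm sign}(z_j)\mathbf 1\{|z_j|\ge t_{\hat k}\}$, with $d=0$ if there is no such $k$. Let $\hat\beta$ be the least-squares fit in ${\rm span}(d)$. If $n\ge(1+\epsilon)n_*$, then $\hat k/a\to1$ and $R(\hat\beta)\to\sigma^2$ in probability.*

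**Remark 2.**

- The lower bounds are the new content. The procedure in Theorem 2 is Bayes AMP. The one in Theorem 3 combines marginal thresholding (see Reeves and Gastpar, 2012) with a false discovery rate threshold (Abramovich et al., 2006).
- The latter is a screened data-driven projection with goal dimension one. It needs neither $a$ nor $\sigma$.
- These limits belong to the class of methods. The Bayes risk can be strictly below $r_*$ (Barbier et al., 2019). For sufficiently sparse binary coefficients and large $\rho_{\rm snr}$, the information-theoretic threshold is $2a\log(p/a)/\log(1+\rho_{\rm snr})$, which is below $n_*$ (Reeves, Xu and Zadik, 2019).

### 2.4 Sparse Projected Averaged Regression

We consider SPAR with a fixed number $M$ of models, threshold zero and no empirical standardization. Let $d=X'(XX')^{-1}y$. Model $k$ is built as follows.

1. Draw $2n$ variables successively without replacement, with probabilities proportional to $|d_j|$.
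2. Assign them independently and uniformly to $m_k$ buckets.
3. Regress $y$ on the bucket sums $\sum_jd_jX_{\cdot j}$, and express the result as a coefficient vector $\hat\beta^k\in\mathbb R^p$.

The estimate is $\hat\beta=M^{-1}\sum_k\hat\beta^k$. We condition on the goal dimensions $m_k$.

**Theorem 4.** *In the setting of Theorem 3, suppose that $a\to\infty$, $a=o(n)$, $n=o(p)$, $m_k/n\to\zeta_k\in(0,1/2]$ and $n^{3/2}/(p\sqrt a)\to\omega\in[0,\infty]$. Put*
$$
q=1-\exp(-\sqrt{2\pi B}\,\omega),\qquad \mu_k=\zeta_k\big(1-\exp(-2/\zeta_k)\big),\qquad
\bar\kappa=\frac1M\sum_{k=1}^M\frac1{1+(4-\mu_k)(1-qB)} .
$$
*Then $\beta'\hat\beta/\|\beta\|^2\to q\bar\kappa$ in probability. Consequently,*
$$
R(\hat\beta)\ge\sigma^2+B(1-q\bar\kappa)^2-o_P(1).
$$

Thus SPAR gains nothing over the zero estimator when $n\ll p^{2/3}a^{1/3}$. Even when $q=1$ it shrinks the signal, because inactive variables weighted by HOLP reproduce part of the training response. For $\rho_{\rm snr}=10$ we have $\bar\kappa\le22/29$, so the excess risk stays above $0.58\,\sigma^2$.

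## 3 Summary and Conclusions

Refitting on the same data is limited by a Gaussian denoising problem, whatever the convex penalties and the rules that choose them. This identifies the best possible risk in a dense and in a sparse setting. In the sparse setting SPAR is far from this limit, and a sharper screening rule followed by one projection reaches it without knowing the sparsity.

The lower bound holds for every covariance, but we prove attainment only in the two settings of Section 2.3. The procedure in Theorem 2 uses the prior and $\Sigma$. Definition 1 does not include empirical column standardization, or fits on subsamples beyond their use in Remark 1. We do not know whether the bound persists for non-Gaussian designs or for nearly $n$ fits.

## Appendix A: Lemmas and Proof of Theorem 1

Constants $C$ and $O(\cdot)$ terms in this appendix depend only on $L$. We write $\varphi$ for the standard normal density on the space at hand. A function on $\mathbb R^p$ is *regular* if it is $C^2$ and strongly convex.

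**Lemma 5.** *At the price of one additional fit, it suffices to treat non-randomized procedures that return their last fit and use finitely many penalties, all regular.*

*Proof.* Condition on the seed, and append a fit whose penalty is finite only at $\hat\beta$.

Let $\mathcal G$ be the countable family of regular functions
$$
t^{-1}\log\sum_i\exp(t\ell_i(b))+\eta\|b\|^2,
$$
with rational $t,\eta>0$ and finitely many rational affine functions $\ell_i$. Every closed proper convex $g$ is an epi-limit of functions of the log-sum-exp form. For fixed $\eta$, the corresponding fits converge to the fit for $g+\eta\|b\|^2$, since epi-convergence of uniformly strongly convex functions implies convergence of their minimizers. As $\eta\to0$, this fit tends to the minimum-norm fit for $g$.

Fix $k$ and $\epsilon>0$. For almost every value of $T_{k-1}$, some member of $\mathcal G$ therefore reproduces the $k$-th output within $\epsilon$, with conditional probability at least $1-\epsilon$. Choosing the first such member gives a measurable rule.

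Outside a set of probability $\epsilon$, this rule takes finitely many values on disjoint compact sets. Redefine it to be constant on a neighborhood of each set, and constant elsewhere. A sufficiently accurate approximation of $T_{k-1}$ then leads to the same choice with probability at least $1-2\epsilon$.

By induction on $k$, the whole record is a limit in probability of records of procedures of the stated kind. Since $R(b)<r$ is an open condition, a uniform bound on its probability passes to the limit. ∎

For the next three lemmas, let $P$ be the orthogonal projection onto a subspace $E$. Let $F$ be regular, with a minimizer $b^\circ$ satisfying $Pb^\circ\ne0$. For $w\in E$ define
$$
b(w)=\arg\min_b\ F(b)+\tfrac12(w'b)_+^2,\qquad e(w)=\frac{Pb(w)}{\|Pb(w)\|}.
$$

**Lemma 6.**

1. *The vector $e(w)$ is well defined. For each $\gamma>0$ the map $w\mapsto w-\gamma e(w)$ is a bijection of $E$. We denote its inverse by $A_\gamma$.*
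2. *There are no $w_1,w_2$ with $(w_1-w_2)'e(w_2)<0<(w_1-w_2)'e(w_1)$.*

*Proof.* If $Pb(w)=0$, the second term has zero gradient at $b(w)$, so $b(w)=b^\circ$, a contradiction. The same argument applies, for $z\in E$, to the unique minimizer of
$$
F(b)+\tfrac12(z'b+\gamma\|Pb\|)_+^2 .
$$
The first-order conditions of the two problems coincide when $w=z+\gamma Pb/\|Pb\|$. This proves part 1.

For part 2, write $b_i=b(w_i)$ and let $J_i$ be the objective defining $b_i$. The two inequalities would give
$$
J_1(b_2)\le J_2(b_2)\le J_2(b_1)\le J_1(b_1).
$$
Hence $b_1=b_2$, which contradicts them. ∎

**Lemma 7.** *Let $\vartheta\in E$ with $\|\vartheta\|<1$, and let $\Gamma=I-\vartheta\vartheta'$ on $E$. Let $W$ be Wishart on $E$ with scale $\Gamma$ and $N+1$ degrees of freedom, where $1\le N\le n$. Let $b$ minimize $F(b)+\frac12b'Wb$, and put*
$$
e=\frac{Pb}{\|Pb\|},\qquad w=\frac{We}{\sqrt{e'We}},\qquad W_+=W-ww',\qquad \Gamma_+=\Gamma-\frac{\Gamma ee'\Gamma}{e'\Gamma e}.
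$$
*Almost surely these are defined, $b=b(w)$, and $w$ lies in $\mathcal W=\{w\in E:w'b^\circ>0\}$. Moreover:*

1. *Given $w$, the matrix $W_+$ has a density with respect to ${\rm Wishart}(N,\Gamma_+)$. Its $L^q$ norm is at most $(3n)^q$ for every integer $q\ge2$.*
2. *For $\gamma>0$ and $t\in\mathbb R$, let $f_{\gamma,t}$ be the density on $\mathcal W$ of $A_\gamma(h-t\vartheta)$, with $h$ standard normal on $E$. Put $\chi=\arcsin(\vartheta'e(w))$. The density $f$ of $w$ satisfies*
$$
f(w)\le\frac{C\sqrt n}{\sqrt{1-\|\vartheta\|^2}}\,\exp(\Theta)\,f_{\gamma,t}(w), \tag{3}
$$
*where*
$$
\Theta=\frac{\gamma^2+t^2-N}2-\gamma t\sin\chi-N\log\frac{\gamma\cos\chi}{\sqrt N}.
$$
*In particular, $\Theta=0$ when $\gamma=\sqrt N/\cos\chi$ and $t=\sqrt N\tan\chi$.*

*Proof.* Write $W=Z'Z$, where $Z$ has $N+1$ independent $N(0,\Gamma)$ rows. If $Zb=0$, then $b=b^\circ$ and $Zb^\circ=0$, which is a null event. Otherwise let $u=Zb/\|Zb\|$. Then $w=Z'u$ and $Wb=(w'b)w$ with $w'b>0$, so $b=b(w)$. The condition $w'b(w)>0$ is equivalent to $w\in\mathcal W$.

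Let the columns of $O$ be an orthonormal basis of $u^\perp$. We have
$$
Z=uw'+OZ_1,\qquad Z_1e(w)=0 .
$$
Conversely, every such triple $(w,u,Z_1)$ with $w\in\mathcal W$ gives a matrix whose minimizer is $b(w)$. This parametrization is therefore bijective, and it is $C^1$ by the implicit function theorem.

*The Jacobian.* Put $s=w'e>0$ and $P_+=P-ee'$. Differentiating $\nabla F(b)+(w'b)w=0$ in directions orthogonal to $e$ gives
$$
H:=-P_+\frac{\partial e}{\partial w}P_+=s\,P_+(\nabla^2F+ww')^{-1}P_+\succeq0 .
$$
For a displacement $du=O\xi$,
$$
u'\,dZ=dw'-\xi'Z_1,\qquad O'\,dZ\,e=s\xi-Z_1\,de .
$$
The free coordinates of $Z_1$ enter only the remaining block $O'\,dZ\,P_+$, and do so isometrically. By a Schur complement, the Jacobian is
$$
J=\det(sI_N+Z_1HZ_1').
$$

On the hyperplane $e^\perp$, the $N(0,\Gamma)$ density $\varphi_\Gamma$ equals $(2\pi\cos^2\chi)^{-1/2}$ times the $N(0,\Gamma_+)$ density. Let $\mathbb E_+$ denote expectation over independent $N(0,\Gamma_+)$ rows of $Z_1$. Integrating out $u$ and $Z_1$ gives
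$$
f(w)=|\mathbb S^N|\,(2\pi\cos^2\chi)^{-N/2}\,\varphi_\Gamma(w)\,\mathbb E_+J . \tag{4}
$$
Given $w$, the matrix $Z_1$ has density $J/\mathbb E_+J$ with respect to that Gaussian law, and $W_+=Z_1'Z_1$.

*Part 1.* Let $\lambda_i$ be the eigenvalues of $H^{1/2}\Gamma_+H^{1/2}$. By the Cauchy–Binet formula, $J$ is distributed under $\mathbb E_+$ as
$$
\sum_{|S|\le N}s^{N-|S|}\Big(\prod_{i\in S}\lambda_i\Big)\det(G_S'G_S),
$$
where $G$ is a standard Gaussian matrix with $N$ rows. Each determinant is a product of independent $\chi^2_j$ variables with $N-|S|<j\le N$. Since
$$
\mathbb E(\chi_j^2/j)^q=\prod_{i=0}^{q-1}(1+2i/j)\le\exp(q^2/j),
$$
its $L^q$ norm is at most $(3n)^q$ times its mean. Minkowski's inequality proves part 1.

*Part 2.* Each determinant has mean $N!/(N-|S|)!$. Use $(\gamma s)^j/j!\le\exp(\gamma s)$ and $\Gamma_+\preceq I$ to obtain
$$
\mathbb E_+J\le N!\,\gamma^{-N}\exp(\gamma s)\det(I+\gamma H). \tag{5}
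$$
The range of $\partial e/\partial w$ is orthogonal to $e$. Hence $\det(I+\gamma H)$ is the Jacobian of $z=w-\gamma e(w)$, and
$$
f_{\gamma,t}(w)=\varphi(z+t\vartheta)\det(I+\gamma H).
$$
Next,
$$
-\tfrac12w'\Gamma^{-1}w=-\tfrac12\|w\|^2-\frac{(\vartheta'w)^2}{2(1-\|\vartheta\|^2)}\le-\tfrac12\|w+t\vartheta\|^2+\tfrac12t^2,
$$
and
$$
-\tfrac12\|w+t\vartheta\|^2+\gamma s=-\tfrac12\|z+t\vartheta\|^2+\tfrac12\gamma^2-\gamma t\sin\chi .
$$
Insert these relations and (5) into (4). Stirling's formula gives
$$
|\mathbb S^N|(2\pi)^{-N/2}N!\,N^{-N/2}\exp(N/2)\le C\sqrt N, \tag{6}
$$
and (3) follows. ∎

Lemma 7 compares a fit with a Gaussian observation whose strength $t$ depends on the alignment $\chi$ that the fit itself achieves. A fit might therefore sustain a large alignment without being able to reach a small one. The next lemma excludes this.

**Lemma 8.** *Fix $h,\vartheta\in E$ with $\|\vartheta\|\le1$. For an angle $\psi$ put*
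$$
w_\psi=A_{\sqrt N/\cos\psi}\big(h-\sqrt N\tan\psi\;\vartheta\big),\qquad \chi(\psi)=\arcsin\big(\vartheta'e(w_\psi)\big).
$$
*If $0\le\psi_2\le\psi_1\le\arctan\sqrt L$ and $|\chi(\psi_1)-\psi_1|\le\eta$, then $\chi(\psi_2)\ge\psi_2-C\sqrt\eta$.*

*Proof.* Write $e_i=e(w_{\psi_i})$ and $\chi_i=\chi(\psi_i)$, and suppose $x=\psi_2-\chi_2>0$. By the definition of $A_\gamma$,
$$
\Delta:=\frac{w_{\psi_1}-w_{\psi_2}}{\sqrt N}=\frac{e_1-\vartheta\sin\psi_1}{\cos\psi_1}-\frac{e_2-\vartheta\sin\psi_2}{\cos\psi_2}.
$$
The Cauchy–Schwarz inequality for $I-\vartheta\vartheta'$ gives $e_1'e_2\le\cos(\chi_1-\chi_2)$. Substituting this and $\chi_1=\psi_1+O(\eta)$ yields
$$
\Delta'e_1\ge\frac{\cos(\psi_1-\psi_2)-\cos(\psi_1-\psi_2+x)}{\cos\psi_2}-C\eta,
\qquad
\Delta'e_2\le-\frac{1-\cos x}{\cos\psi_2}+C\eta .
$$
Since $\psi_1-\psi_2\ge0$ and $\psi_1-\psi_2+x\le\pi$, the first numerator is at least $1-\cos x$. Part 2 of Lemma 6 forces $1-\cos x\le C\eta$, so $x\le C\sqrt\eta$. ∎

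### Proof of Theorem 1

Apply Lemma 5, and let $K'=K+1$ be the resulting number of fits. Regularity is preserved by whitening and scaling, so we may take $\Sigma=I_p$ and $\sigma=1$. Then $\|\beta\|^2\le L$. We may also assume $1<r\le1+L$, since otherwise (2) is trivial.

*Step 1: A recursion for the fits.* Put $y_0=\|y\|$, $w_0=X'y/y_0$, $W_0=X'X-w_0w_0'$ and $P_0=I_p$. We construct orthonormal vectors $e_k$, projections $P_k=P_{k-1}-e_ke_k'$, vectors $w_k$ and matrices $W_k=P_kW_kP_k$ such that
$$
\|y-Xb\|^2=(y_0-w_0'b)^2+\sum_{j=1}^k(w_j'b)^2+b'W_kb .
$$
The $k$-th fit $b_k$ minimizes $F_k(b)+\frac12b'W_{k-1}b$, where
$$
F_k(b)=g_k(b)+\tfrac12(y_0-w_0'b)^2+\tfrac12\sum_{j=1}^{k-1}(w_j'b)^2 .
$$
Define $e_k$, $w_k$ and $W_k$ by the formulas of Lemma 7. The output is $(b_k,\nabla g_k(b_k))$ with $b_k=b(w_k)$. Hence $T_k$ is a function of the *state* $(y_0,w_0,\dots,w_k)$, and this function does not involve $\beta$.

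If the minimizer of $F_k$ lies in $\ker P_{k-1}$, it equals $b_k$ and is already determined by the state. We then record it, and carry out step $k$ after adding a linear term to $F_k$ that moves its minimizer out of $\ker P_{k-1}$. If $K'>p$, we stop the construction at step $p$ and replace $K'$ by $p$. In all cases the span of the $e_j$ contains every fit.

Set
$$
\tau_k^2=1+\|P_k\beta\|^2,\qquad \vartheta_k=P_k\beta/\tau_k,\qquad \chi_k=\arcsin(\vartheta_{k-1}'e_k),\qquad N_k=n-1-k .
$$
Then $\tau_k=\tau_{k-1}\cos\chi_k$, $|\chi_k|\le\arctan\sqrt L$ and $R(\hat\beta)\ge\tau_{K'}^2$. It remains to bound the probability of $\mathcal E=\{\tau_{K'}^2<r\}$.

*Step 2: Refreshing the unseen data.* Fix $\beta$, and let $\Gamma_k=I-\vartheta_k\vartheta_k'$ on the range of $P_k$. Its inverse is the restriction of the quadratic form $I+\beta\beta'$ to that range. Therefore the update $\Gamma\mapsto\Gamma_+$ sends $\Gamma_{k-1}$ to $\Gamma_k$. Conditioning on $y$ shows that $W_0\sim{\rm Wishart}(N_0,\Gamma_0)$, independently of $(y_0,w_0)$.

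Let $\mathbb P^\circ$ be the law of the states when $W_k$ is redrawn from ${\rm Wishart}(N_k,\Gamma_k)$ after every step. Let $v_k$ be the probability of $\mathcal E$ when we start from a given state at step $k$, draw $W_k$ from this law, and never redraw again. Part 1 of Lemma 7 and the inequalities of Hölder and Jensen give
$$
\mathbb E^\circ v_{k-1}\le(3n)^q\,(\mathbb E^\circ v_k)^{1-1/q}.
$$
Here $\mathbb E^\circ v_0=\mathbb P(\mathcal E)$ and $v_{K'}=\mathbf 1_{\mathcal E}$. Take $q=2K'$, so that $(1-1/q)^{K'}\ge1/2$. We obtain
$$
\mathbb P(\mathcal E)\le(3n)^{2K'^2}\sqrt{\mathbb P^\circ(\mathcal E)} . \tag{7}
$$
By Jensen's inequality, (7) also holds after averaging over $\beta$.

*Step 3: Comparison with Gaussian observations.* A *guess* is a vector $\nu=(\tilde\tau_0,\psi_1,\dots,\psi_k)$ on a grid of mesh $n^{-5}$, with $1\le\tilde\tau_0\le\sqrt{1+L}$ and $|\psi_j|\le\arctan\sqrt L$. There are at most $(Cn^5)^{k+1}$ guesses. For each one define
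$$
\tilde\tau_j=\tilde\tau_{j-1}\cos\psi_j,\qquad \gamma_j=\frac{\sqrt{N_j}}{\cos\psi_j},\qquad c_0=\frac{\sqrt{N_0}}{\tilde\tau_0},\qquad c_j=\frac{\sqrt{N_j}\tan\psi_j}{\tilde\tau_{j-1}} .
$$
Since $\tan^2\psi_j/\tilde\tau_{j-1}^2=\tilde\tau_j^{-2}-\tilde\tau_{j-1}^{-2}$,
$$
\sum_{j=0}^kc_j^2\le\frac{n-1}{\tilde\tau_k^2}. \tag{8}
$$

Let $\mathbb Q_\nu$ be the following experiment. Draw independently $\beta$ from the prior, standard normal vectors $h_0,\dots,h_k$, and $y_0$ from the Gamma law with shape $n$ and rate $c_0$. Set
$$
w_0=h_0+c_0\beta,\qquad w_j=A_{\gamma_j}\big(P_{j-1}(h_j-c_j\beta)\big),\qquad e_j=e(w_j),
$$
where the maps at step $j$ are those of $F_j$ and $P_{j-1}$. The state depends on $\beta$ only through the Gaussian observations $h_0+c_0\beta$ and $h_j-c_j\beta$.

Call $\nu$ *accurate* if $|\tilde\tau_0-\tau_0|\le n^{-5}$ and $|\psi_j-\chi_j|\le n^{-5}$ for all $j$. Some guess is always accurate, and accuracy implies $\tilde\tau_j/\tau_j=1+O(n^{-4})$. Apply (3) with $\gamma=\gamma_j$ and $t=c_j\tau_{j-1}$. For an accurate guess $\Theta=O(1)$, so each transition density under $\mathbb P^\circ$ is at most $C\sqrt n$ times that under $\mathbb Q_\nu$.

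The same holds for the initial state. With $N=N_0$, its density given $\beta$ is
$$
|\mathbb S^N|\,(2\pi\tau_0^2)^{-N/2}\,y_0^N\,\varphi(w_0)\,\varphi(y_0-w_0'\beta).
$$
The bound $\varphi(x)\le\exp(c_0^2/2-c_0x)$ shows that the product of the last two factors is at most $\varphi(w_0-c_0\beta)\exp(c_0^2\tau_0^2/2-c_0y_0)$. Now use $c_0\tau_0=\sqrt N(1+O(n^{-5}))$ and (6).

For the first-crossing event $\mathcal E_k=\{\tau_k^2<r\le\tau_{k-1}^2\}$ we conclude that
$$
\mathbb P^\circ(\mathcal E_k)\le(C\sqrt n)^{k+1}\sum_\nu\mathbb Q_\nu(\mathcal E_k,\ \nu\text{ accurate}). \tag{9}
$$

*Step 4: A crossing yields a denoiser.* We show that every term of the sum in (9) is at most $D_n(r)$. Fix $\nu$ for which the term is positive, and put $r'=(1-1/n)r$. For large $n$,
$$
\tilde\tau_{k-1}^2\ge r',\qquad\tilde\tau_k^2\le r+O(n^{-4}).
$$
Choose $\psi_*$ between $0$ and $\psi_k$ with $\tilde\tau_{k-1}^2\cos^2\psi_*=\max(r',\tilde\tau_k^2)$. Repeat the last step of $\mathbb Q_\nu$ with $\psi_*$ in place of $\psi_k$ and the same $h_k$. Call the resulting direction $e_*$, and define
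$$
\tilde b=\sum_{j=1}^{k-1}\tilde\tau_{j-1}\sin\psi_j\;e_j+\tilde\tau_{k-1}\sin\psi_*\;e_* .
$$
By (8), $\tilde b$ is computed from independent Gaussian observations whose deterministic coefficients have squared sum at most $(n-1)/r'=n/r$. Such observations can be simulated from $Y_r$ and independent noise. Randomization does not increase the supremum defining $D_n(r)$, so
$$
\mathbb Q_\nu\big(R(\tilde b)\le(1+1/n)r\big)\le D_n(r). \tag{10}
$$

Now suppose that $\nu$ is accurate. Apply Lemma 8 with $h=P_{k-1}h_k$, $\eta=O(n^{-4})$ and $\vartheta=P_{k-1}\beta/\tilde\tau_{k-1}$, which has norm at most one for large $n$. If $\psi_k<0$, first change the signs of $\vartheta$ and of both angles. The lemma gives
$$
\sin\psi_*\;\beta'e_*\ge\tilde\tau_{k-1}\sin^2\psi_*-Cn^{-2}.
$$
Also $\beta'e_j=\tilde\tau_{j-1}\sin\psi_j+O(n^{-4})$ for $j<k$. Therefore
$$
R(\tilde b)\le\tau_{k-1}^2-\tilde\tau_{k-1}^2\sin^2\psi_*+O(n^{-2})\le r+O(n^{-2})\le(1+1/n)r .
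$$
Together with (10), this proves the claim.

Finally, $\mathbb P^\circ(\tau_0^2<r)\le D_n(r)$, because $\tau_0^2=R(0)$. Summing (9) over $k$ gives $\mathbb P^\circ(\mathcal E)\le n^{6K'+7}D_n(r)$ for large $n$. Substitution into (7) proves (2). ∎

## Appendix B: Proofs of Theorems 2, 3 and 4

### Proof of Theorem 2

*Lower bound.* Choose $r>r_*-\epsilon$ with $\Psi(r)>r$. After whitening and scaling, $Y_r$ consists of independent blocks $U_i+\sqrt{rp/n}\,h_i$. We may restrict an estimator of $U_i$ to the closed convex hull of its support.

Given $Y_r$, the block losses are then independent and bounded, and each has mean at least the trace of the posterior covariance. These traces are themselves independent and bounded. Two applications of Hoeffding's inequality show that, for each $\delta>0$, every estimator has risk at least $\Psi(r)-\delta$ outside an event of uniformly exponentially small probability. Hence $D_n(r)\le\exp(-c'n)$, and Theorem 1 applies.

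*Attainment.* Put $G=X\Sigma^{-1/2}$, $\theta=\Sigma^{1/2}\beta$, $r_0=\sigma^2+\mathbb E\|U\|^2/l$ and $r_{t+1}=\Psi(r_t)$. Let $\eta_t$ be the posterior mean function of $\theta$ given $\theta+\sqrt{r_t/n}\,h$, and let $\kappa_{t+1}$ be its expected divergence divided by $n$. Starting from $\theta^0=0$ and $z^0=y$, iterate
$$
\theta^{t+1}=\eta_t(\theta^t+G'z^t/n),\qquad z^{t+1}=y-G\theta^{t+1}+\kappa_{t+1}z^t .
$$
The vector $G'z^t$ is a linear combination of gradients, so each iteration costs one fit.

The functions $\eta_t$ act blockwise and are uniformly Lipschitz, because $U$ is bounded. The state evolution theorem for Gaussian designs and uniformly Lipschitz denoisers (Berthier, Montanari and Nguyen, 2020) gives $\sigma^2+\|\theta^t-\theta\|^2\to r_t$ in probability for fixed $t$. The limits of normalized inner products that it requires exist by the law of large numbers over blocks.

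The sequence $r_t$ decreases to the largest fixed point $r^*$ of $\Psi$. For $\sigma_1>\sigma$ we have $r_*(\sigma)\le r^*(\sigma)\le r_*(\sigma_1)$. Thus $r^*=r_*$ at every continuity point of the monotone function $r_*$. ∎

### Proof of Theorem 3

Write $\ell=\log(p/a)\to\infty$.

*Lower bound.* Take $r=1-\epsilon$. After scaling, $Y_r$ has coordinates $Z_j=\mu\,{\rm sign}(\beta_j)+h_j$, with $\mu^2=nB/(ar)\le2(1-\epsilon)\ell$. A larger $\mu$ only helps the estimator, so assume equality.

Suppose $R(b)\le(1+1/n)r$. For large $n$, the unit vector $u=b/\|b\|$ then satisfies ${\rm sign}(\beta)'u\ge2\delta\sqrt a$, where $\delta=\sqrt{\epsilon/8}$. The set $J=\{j:|u_j|\ge\delta/\sqrt a\}$ has at most $a/\delta^2$ elements. By the Cauchy–Schwarz inequality, it contains at least $\delta^2a$ active variables. Hence one of the following two events occurs.

The first is that at least $\delta^2a/2$ active variables have $|Z_j|>(1+\epsilon/4)\mu$. Its probability is at most
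$$
2^a\big(2\exp(-\epsilon^2\mu^2/32)\big)^{\delta^2a/2}.
$$

The second is that $J$ contains at least $\delta^2a/2$ active variables with $|Z_j|\le(1+\epsilon/4)\mu$. To bound it, let the variables be active independently with probability $a/p$. Conditioning on exactly $a$ active variables costs a factor $O(\sqrt a)$. Given $Z$, the variables are independent, and one with $|Z_j|\le(1+\epsilon/4)\mu$ is active with probability at most
$$
2\exp(-\ell+\mu|Z_j|-\mu^2/2)\le2\exp(-\epsilon\ell/2).
$$
The second event therefore has probability at most
$$
O(\sqrt a)\,2^{a/\delta^2}\big(2\exp(-\epsilon\ell/2)\big)^{\delta^2a/2}.
$$

Both bounds are at most $\exp(-c'a\ell)$ for large $n$, and $a\ell\ge Bn/2$. Theorem 1 finishes this part.

*Attainment.* The inactive $z_j$ are independent standard normal variables. The expected number of them with $|z_j|\ge t_k$ is at most $k/(4\sqrt{\pi\log(4p/k)})$. If $\hat k=k\ge2a$, at least $k/2$ of them reach $t_k$. Chernoff's bound gives
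$$
\mathbb P(\hat k\ge2a)\le\sum_{k=1}^p\Big(\frac{\exp(1)}{2\sqrt{\pi\log(4p/k)}}\Big)^{k/2}\to0
$$
by dominated convergence, since each base is below $2/3$.

Given $y$, an active $z_j$ is normal with mean $\|y\|\beta_j$ and variance at most one. This mean has absolute value at least $(1+o_P(1))\sqrt{2(1+\epsilon)\ell}$. Thus all but $o_P(a)$ active variables pass $t_{\lceil a/2\rceil}$ with the correct sign, while only $o_P(a)$ inactive variables pass $t_{2a}$.

It follows that $\hat k/a\to1$, and that $\Delta=\sqrt{B/a}\,d-\beta$ has norm $o_P(1)$. With probability tending to one it has at most $3a$ non-zero entries. Since $a\ell=O(n)$, a union bound shows that the largest norm of a submatrix of $X$ with $3a$ columns is $O_P(\sqrt n)$. Hence $\|X\Delta\|=o_P(\sqrt n)$, and the least-squares coefficient of $y$ on $X(\beta+\Delta)$ tends to one. ∎

### Proof of Theorem 4

It suffices to treat one model. Let $I$ be its screened set and $V\subset\mathbb R^p$ the span of its bucket vectors, and drop the index $k$. Restrictions of vectors are padded with zeros, and matrix errors are in operator norm.

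*The design after HOLP.* Let $\mathcal N$ be the inactive set and $A=X_{\mathcal N}X_{\mathcal N}'$. The matrix $A^{-1/2}X_{\mathcal N}$ has uniformly distributed orthonormal rows and is independent of $(A,X_{\mathcal A},y)$. The unit vector $u\propto(XX')^{-1}y$ is a function of this triple. Rescale $d$ to equal $X'u$.

Let $w$ be the unit vector along $A^{1/2}u$, and complete it to an orthogonal matrix $(w,O)$. We can write
$$
X_{\mathcal N}=A^{1/2}\Big(\frac{wg'}{\|g\|}+O(\tilde Z\tilde Z')^{-1/2}\tilde Z\Big),\qquad\tilde Z=Z-\frac{Zgg'}{\|g\|^2}, \tag{11}
$$
where the vector $g$ and the matrix $Z$ are standard Gaussian and independent of each other and of the triple. Both $I$ and $V$ are independent of $Z$.

As $n=o(p)$, the matrices $A/p$, $XX'/p$ and $\tilde Z\tilde Z'/p$ are within $o_P(1)$ of the identity. So $u$ and $w$ are within $o_P(1)$ of $y/\|y\|$. Using $a=o(n)$, we get
$$
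d_{\mathcal N}=(1+o_P(1))\,g,\qquad\|d_{\mathcal A}/\sqrt n-\beta\|=o_P(1),
$$
where the first factor is a scalar.

*Screening.* The set $I$ consists of the $2n$ smallest values of $E_j/|d_j|$, with independent standard exponential $E_j$. Fix $x>0$ and consider the inactive variables with $E_j\le x|g_j|n/p$. By Chebyshev's inequality, their number is $(x\sqrt{2/\pi}+o_P(1))n$, and their sum of $g_j^2$ is $(2x\sqrt{2/\pi}+o_P(1))n$.

The cutoff for $I$ is therefore $(\sqrt{2\pi}+o_P(1))n/p$. All but $o_P(a)$ active variables have $|d_j|=(1+o_P(1))\sqrt{nB/a}$. With $\xi=g_{I\cap\mathcal N}/\sqrt n$, it follows that
$$
\|\xi\|^2\to4,\qquad\|\beta_I\|^2\to S:=qB .
$$
The number of non-empty buckets is $(\mu+o_P(1))n$.

*The least-squares fit.* Put $Tb=(O'X_{\mathcal A}b_{\mathcal A}+Zb_{\mathcal N})/\sqrt n$. By (11), uniformly over $b\in V$,
$$
\|y-Xb\|^2/n=\big(1-(\beta_I+\xi)'b\big)^2+\|Tb\|^2+o_P(1)(1+\|b\|^2). \tag{12}
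$$
Let $V_0$ consist of the vectors orthogonal to $\xi$ in the span of the buckets without active variables. Its orthogonal complement $V_1$ in $V$ has dimension at most $a+1=o(n)$. Hence, uniformly on $V_1$,
$$
\|Tb\|^2=\|b\|^2-(\beta_I'b)^2+o_P(1)\|b\|^2 .
$$
The restriction of $T$ to $V_0$ is Gaussian and independent of its restriction to $V_1$. Its range is a uniformly random subspace of dimension $(\mu+o_P(1))n$. Minimizing over $V_0$ therefore multiplies the last quadratic form by $1-\mu+o_P(1)$.

Since $\mu<1$ and $S<1$, the singular values of $T$ on $V$ stay bounded away from zero and infinity. The remainder in (12) thus moves the minimizer by $o_P(1)$. Up to this error, its $V_1$ component minimizes
$$
\big(1-(\beta_I+\xi)'b\big)^2+(1-\mu)\big(\|b\|^2-(\beta_I'b)^2\big)
$$
over $V_1$. The unconstrained minimizer is
$$
\kappa\beta_I+\kappa(1-S)\xi+o_P(1),\qquad\kappa=\frac1{1+(4-\mu)(1-S)} .
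$$

Buckets containing an active variable carry an expected fraction at most $a/m\to0$ of $\|\xi\|^2$. So both $\beta_I$ and $\xi$ are within $o_P(1)$ of $V_1$, and the constrained minimizer has the same expansion. Since $V_0$ is orthogonal to $\beta$, the inner product of the fit with $\beta$ tends to $\kappa qB$.

Averaging over the models gives the limit. Projecting $\hat\beta-\beta$ on $\beta$ gives the risk bound. ∎
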